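# The Effective Bandwidth of Fourier Diagonal Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A diagonal ReLU layer placed after a Fourier embedding with frequencies up to $m$ generates arbitrarily high harmonics. The approximation bound of Jeong and Han for this architecture does not use them: it is the error of Fourier truncation. We determine how much the harmonics can add. The effective bandwidth of the network is
$$m\exp\big((\log m)^{1/2+o(1)}\big),$$
which exceeds $m$ by more than every power of $\log m$ and by less than every power of $m$. For each individual target with truncation error of order $m^{-r}$, where $r\notin\{3/2,7/2\}$, the network can reduce the error by a factor of at most $\exp((\log m)^{1/2+o(1)})$. We construct targets that attain this factor. At each of the two exceptional exponents, some targets are represented exactly. The main tool is a mean-square lower bound for arbitrary truncated divisor sums just beyond their level.

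## 1 Introduction

We consider the approximation of periodic mixtures
$$f(\theta)=\sum_i g_i(\cos \pi k_i\theta)+\sum_i h_i(\sin \pi k_i'\theta),\qquad \theta\in[-1,1],$$
with integer modes and nonlinear link functions. Jeong and Han [1] proposed learning such functions with the network
$$\hat f(\theta;w,c)=c^\top\sigma\big(w\odot\phi(\theta)\big).\tag{1}$$
Here $\sigma$ is the ReLU, and $\phi$ lists the features $1,\pm\cos\pi k\theta,\pm\sin\pi k\theta$ for $1\le k\le m$. They recombine pairs of neurons into a Fourier partial sum. For targets of smoothness $r$, this gives an error $O(m^{-r})$ and a term $m^{-2r}$ in their risk bound.

There appears to be much room for improvement. Like the target, the network is not bandlimited, and its $4m+1$ neurons create about $m^2$ kinks. The component $\max(\sin 61\pi\theta,0)$ in the experiments of [1] has infinitely many Fourier modes, yet it is a single neuron. The theory in [1] assumes that the target has only odd frequencies, which makes the harmonics orthogonal to it. We ask what the harmonics can achieve for general targets.

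The difficulty is that the weights are arbitrary. The harmonics of all neurons whose frequencies divide $n$ meet at frequency $2n$. They can cancel on a long range of frequencies and reinforce each other beyond it. We find how long this range can be.

### 1.1 Our contributions

- **A law for the spectral tail.** For every network (1), the norm of the part above frequency $N\ge m$ is $\kappa(m/N)^{3/2}+\tilde\kappa(m/N)^{7/2}$, up to a factor $\exp(O(\sqrt{\log m}\log\log m))$. The numbers $\kappa,\tilde\kappa\ge0$ do not depend on $N$ (Theorem 6).

- **Sparse signals far beyond the band.** Some signals with $m^{o(1)}$ tones, all above $m\exp((\log m)^{1/2-o(1)})$, are fitted with vanishing relative error (Theorem 9). Together with the tail law, this determines the effective bandwidth (Corollary 10).

- **The limit of improvement over truncation.** Outside two exponents, the rate of Fourier truncation cannot be improved for any target with a power-law tail. The largest possible gain is $\exp((\log m)^{1/2+o(1)})$ (Theorem 11). The resulting risk lower bound holds for every training method and sample size.

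- **A lower bound for divisor sums.** For arbitrary real weights $\lambda_k$, with $K=\exp(C\sqrt{\log m}\log\log m)$ and any $X\ge Km$, Theorem 5 gives
$$\sum_{X<n\le KX}\frac1n\Big(\sum_{k\mid n,\ k\le m}\lambda_k\Big)^2\ \ge\ K^{-2}\sum_{k\le m}\frac{\lambda_k^2}{k}.$$

### 1.2 Related work

Fourier embeddings were popularized by Tancik et al. [2]. Yüce et al. [3] describe the harmonics that later layers generate, and Molina and Sahli Costabal [4] study their effect on training in the kernel regime. These works do not bound how much of the output can be concentrated on the harmonics. Kolmogorov widths [5] show that each linear space of dimension $O(m)$ has error $\gtrsim m^{-r}$ on some function in a Sobolev ball. They say nothing about a given target.

Hedenmalm, Lindqvist and Seip [6] studied systems of dilates through power series in one variable per prime, and we use the same representation. Daubechies et al. [7] introduced a Riesz basis of dilates realized by ReLU networks. Its optimal constants were recently found by Billner and Schneider [8] and by Antezana et al. [9], who also treat two general generators. The features in (1) contain the trigonometric basis in their span and become redundant as $m\to\infty$. Riesz bounds therefore do not control what remains after the frequencies up to $m$ are removed.

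Bernstein inequalities and inverse theorems for shallow $\mathrm{ReLU}^k$ networks with quasi-uniform parameters appear in [10, 11]. Beyond the smoothness of one neuron, the inverse results in [11] require coefficient bounds or two parameter families. Our kinks lie at Farey points, with gaps ranging from order $m^{-2}$ to order $m^{-1}$. We treat arbitrarily large $r$ without coefficient bounds.

Moments of truncated divisor sums have been studied in depth for particular sieve weights [12, 13]. For arbitrary weights, expanding the square works when $X$ exceeds about $m^2$. We know of no earlier bound like Theorem 5 for $X=m^{1+o(1)}$.

Several of our tools are borrowed. Lemma 1 is a crude form of estimates of Soundararajan [14] and Hilberdink [15]. Conditioning on small primes is standard for random multiplicative functions [16]. Lemma 3 is an elementary case of the atomization of a logarithmic potential [17]. Section 3 adapts the resonance method [14], using the divisors of a primorial as in Aistleitner [18].

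### 1.3 Notation

We put $t=\pi\theta$ and $\|f\|^2=\frac1{2\pi}\int_{-\pi}^{\pi}|f|^2dt$. The functions $\cos nt$ and $\sin nt$ have frequency $n$. We write $T_N(f)$ for the norm of the part of $f$ with frequencies greater than $N$. Set
$$\Lambda=\Lambda(m)=\exp\big(\sqrt{\log m}\,\log\log m\big),\qquad \ell=\ell(m)=\frac{\sqrt{\log m}}{(\log\log m)^2}.$$
Throughout, $m$ is sufficiently large. In Section 2 all implied constants, and the varying constant $C$, are absolute.

We take one variable $x_p$ for each prime $p$ and put $x_n=\prod x_p^{i_p}$ when $n=\prod p^{i_p}$. A sequence $(A_n)$ is identified with the formal series $A=\sum A_nx_n$, so that $(AB)_n=\sum_{kj=n}A_kB_j$. The $\ell_2$ norm of the coefficients is $\|A\|$, and $\|A\|_I$ is its restriction to $n\in I$. For a polynomial, $\|A\|$ is also the $L^2$ norm on the torus $|x_p|=1$ with normalized Haar measure. Finally, $A^+=\sum|A_n|x_n$ and
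$$Z=\sum_{n\ge1}\frac{x_n}{\sqrt n}=\prod_p\Big(1-\frac{x_p}{\sqrt p}\Big)^{-1}.$$

### 1.4 Organization

Section 2 reduces the harmonics to divisor sums and proves the tail law. Section 3 constructs signals beyond the embedding band. Section 4 derives the approximation and risk bounds, and Section 5 concludes.

## 2 Spectral tails of Fourier diagonal networks

### 2.1 Two-layer diagonal networks and their harmonics

Since $\sigma(x)=(x+|x|)/2$, the functions (1) form the linear space $V_m$ of all
$$g(t)=u(t)+\sum_{k\le m}\big(\alpha_k|\sin kt|+\beta_k|\cos kt|\big),$$
where $u$ is a trigonometric polynomial of degree at most $m$. Let $E_m(f)=\min_{g\in V_m}\|f-g\|$. Fourier truncation gives $E_m(f)\le T_m(f)$. We define the *effective bandwidth* by
$$\mathcal B_m=\max_{0\ne g\in V_m}\frac{\|g'\|}{\|g\|}.$$
With the identity activation, it would equal $m$.

Recall that
$$|\sin t|=\frac2\pi-\frac4\pi\sum_{j\ge1}\frac{\cos 2jt}{4j^2-1},\qquad |\cos t|=\frac2\pi-\frac4\pi\sum_{j\ge1}\frac{(-1)^j\cos 2jt}{4j^2-1}.$$
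Set $\alpha_k=\beta_k=0$ for $k\notin\{1,\dots,m\}$. For $N\ge m$ we obtain
$$T_N(g)^2=\frac8{\pi^2}\sum_{2n>N}\gamma_n^2,\qquad \gamma_n=\sum_{kj=n}\Big(\frac{\alpha_k-\beta_k}{4j^2-1}+\frac{2\beta_{k/2}}{16j^2-1}\Big).\tag{2}$$
Define two sequences supported on $[1,2m]$:
$$a_k=\Big(\frac km\Big)^{3/2}\Big(\frac{\alpha_k-\beta_k}{4}+\frac{\beta_{k/2}}8\Big),\qquad \tilde a_k=\Big(\frac km\Big)^{7/2}\Big(\frac{\alpha_k-\beta_k}{16}+\frac{\beta_{k/2}}{128}\Big).$$
The two linear forms here are independent, so $(k/m)^{11/2}(|\alpha_k-\beta_k|+|\beta_{k/2}|)\lesssim|a_k|+|\tilde a_k|$. Expanding the fractions in (2) with remainder $O(j^{-6})$ gives
$$\Big(\frac nm\Big)^{3/2}\gamma_n=(aZ)_n+\Big(\frac mn\Big)^2(\tilde aZ)_n+O\Big(\Big(\frac mn\Big)^4\big((a^++\tilde a^+)Z\big)_n\Big).\tag{3}$$
We therefore need to understand $aZ$ beyond the support of $a$.

### 2.2 Analysis of truncated divisor sums

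We start with an upper bound.

**Lemma 1.** *Let $F=\sum_q f_qx_q$, where $q=p^i$ runs over prime powers, and let $S=\sum_q|f_q|^2/\log p<\infty$. For every series $A$ and $X\ge2$,*
$$\|FA\|_{[1,X]}\le\sqrt{S\log X}\,\|A\|_{[1,X]},\qquad \|e^{\pm F}A\|_{[1,X]}\le e^{\sqrt{S\log X}}\|A\|_{[1,X]}.$$

*Proof.* Since $\sum_{q\mid n}\log p=\log n$, the Cauchy–Schwarz inequality gives
$$|(FA)_n|^2\le\log n\sum_{q\mid n}\frac{|f_q|^2}{\log p}|A_{n/q}|^2.$$
Sum over $n\le X$ for the first bound. Expand the exponential for the second. ∎

As $\sum_p1/(p\log p)<\infty$, the lemma applies with $S=O(1)$ to $Z$ and to
$$U=\exp\Big(\sum_p x_p/\sqrt p\Big).$$

We first prove the lower bound for $U$. Fix a large $X$, and put $M=\log X$ and $L=\lceil\sqrt M\rceil$. Call $p$ *small* if $p\le e^L$, and *large* otherwise. We give the variables weighted degrees:
$$\deg x_p=\frac{d_p}{L},\ \ d_p=\lceil L\log p\rceil\quad(p\text{ small}),\qquad \deg x_p=\lceil\log p\rceil\quad(p\text{ large}).$$
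Checking each prime shows that
$$\log n\le\deg x_n\le(1+2/L)\log n.\tag{4}$$
We also use a variable $z$ of degree $1/L$. Let $\Pi_I$ retain the monomials with degree in $I$. Put
$$\mathcal P_j=\{p:e^{j-1}<p\le e^j\},\qquad s_j=\sum_{p\in\mathcal P_j}\frac1p\asymp\frac1j,\qquad \xi=\sum_{p\text{ large}}\frac{x_p}{\sqrt p}.$$

The next lemma handles the large primes by differentiating them away one at a time.

**Lemma 2.** *Let $G(z)$ be analytic near the closed unit disc and satisfy $\Gamma^{-1}\le|G|\le\Gamma$ on that disc, where $\Gamma\ge M$. Let $B$ be a polynomial in $z$ and the large variables, of degree at most $\nu\le2M$. Suppose each monomial contains at most $k\le L$ large variables, counted with multiplicity. Then*
$$\|B\|\le\Gamma^{6(k+1)}\big\|\Pi_{(\nu,\,\nu+L+k+1]}(BGe^\xi)\big\|.$$

*Proof.* We use induction on $k$, and may assume $\nu\ge0$. Put $H=BGe^\xi$ and $W=\Pi_{(\nu,\nu+L+k+1]}H$. Let $B_i$ be the part of $B$ with exactly $i$ large variables. We first claim that
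$$\|B-B_0\|\lesssim M^{5/2}\Gamma^{6k}\|W\|.\tag{5}$$
This is trivial for $k=0$.

For $k\ge1$, let $D_p=\sqrt p\,\partial_p$, where $\partial_p=\partial/\partial x_p$. Take $p\in\mathcal P_j$ and $q\in\mathcal P_{j+1}$ with $L<j\le\nu$. Since $D_p\xi=D_q\xi=1$,
$$(D_p-D_q)H=\big((D_p-D_q)B\big)Ge^\xi.$$
The polynomial $(D_p-D_q)B$ has degree at most $\nu-j$ and at most $k-1$ large variables per monomial. In degrees $(\nu-j,\nu-j+L+k]$, the series $(D_p-D_q)H$ agrees with $(D_p-D_q)W$. The induction hypothesis gives
$$\|D_pB\|\le\|D_qB\|+\Gamma^{6k}\big(\|D_pW\|+\|D_qW\|\big).$$
Write $[Y]_j^2=s_j^{-1}\sum_{p\in\mathcal P_j}\|\partial_pY\|^2$. Taking the $L^2$ norm over $(p,q)$ with probabilities $1/(pq\,s_js_{j+1})$ yields
$$[B]_j\le[B]_{j+1}+\Gamma^{6k}\big([W]_j+[W]_{j+1}\big).$$
A monomial of $W$ has at most $3M/L$ large variables. Thus $\sum_p\|\partial_pW\|^2\le9M\|W\|^2$, and $[W]_j\lesssim M\|W\|$ for $j\le3M$. Since $[B]_j=0$ for $j>\nu$, summing the recursion gives $[B]_j\lesssim M^2\Gamma^{6k}\|W\|$. Now (5) follows from
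$$\|B-B_0\|^2\le\sum_p\|\partial_pB\|^2=\sum_{L<j\le\nu}s_j[B]_j^2.$$

It remains to bound $B_0$. The part of $H$ that is linear in the large variables is $G(B_0\xi+B_1)$. For each $z^i$ of degree at most $\nu$, there is an integer $j\in(L,3M]$ with $i/L+j\in(\nu+L,\nu+L+1]$. The corresponding monomials $z^ix_p$, $p\in\mathcal P_j$, show that
$$M^{-1/2}\|\Pi_{[0,\nu]}(GB_0)\|\lesssim\|\Pi_{(\nu+L,\nu+L+1]}(GB_0\xi)\|\le\|W\|+\Gamma\|B_1\|.$$
Because $1/G$ is a power series in $z$, we have $B_0=\Pi_{[0,\nu]}\big(G^{-1}\Pi_{[0,\nu]}(GB_0)\big)$. Hence $\|B_0\|\le\Gamma\|\Pi_{[0,\nu]}(GB_0)\|$. Together with (5), this gives
$$\|B\|\le CM^3\Gamma^{6k+2}\|W\|\le\Gamma^{6k+6}\|W\|.\qquad∎$$

The factor contributed by the small primes may be too large or too small to serve as $G$. We will correct it by a rational function of low degree.

Put $\rho=e^{-1/L^2}$. For a polynomial $F(z)$ with $F(0)=0$, consider the $2\pi L$-periodic function
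$$v(\tau)=-\frac1\pi\operatorname{Im}F\big(e^{i\tau/L}/\rho\big).$$
For a positive integer $J$, call $F$ *$J$-regular* if $|v|\le J$ and $\int_I|v'|\le J$ on every interval $I$ of length $2\pi$.

**Lemma 3.** *If $F$ is $J$-regular, there are polynomials $Q_1(z),Q_2(z)$ of weighted degree $J$ such that, for $|z|\le1$,*
$$\big|\log|Q_i|\big|\lesssim J\log L,\qquad \big|\log|e^FQ_2/Q_1|\big|\lesssim\log L.$$

*Proof.* All Stieltjes integrals below are over one period. Let $k_z(\tau)=\log|1-\rho ze^{-i\tau/L}|$. Expanding the logarithm and comparing Fourier coefficients gives $\operatorname{Re}F(z)=\int k_z\,dv$. The function $k_z$ has mean zero and total variation at most $2\log\frac{1+\rho}{1-\rho}\lesssim\log L$. Integration by parts therefore gives
$$\Big|\int k_z\,dh\Big|\lesssim\|h\|_\infty\log L\tag{6}$$
for periodic $h$ of bounded variation.

Define $v_1$ by $v_1(0)=0$ and $v_1'=|v'|+c_j$ on $[2\pi j,2\pi(j+1)]$. Here the constant $c_j\ge0$ makes the increment over that interval equal to $J$. Put $v_2=v_1-v$. Both functions are nondecreasing, and $v_i(\tau)-J\tau/(2\pi)$ is periodic and bounded by $2J$.

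The measure $d\lfloor v_i\rfloor$ has $JL$ unit masses per period. Let $Q_i$ be the product of the factors $1-\rho ze^{-\sqrt{-1}\,\tau/L}$ over their locations $\tau$. Then
$$\log|Q_i|=\int k_z\,d\Big(\lfloor v_i\rfloor-\frac{J\tau}{2\pi}\Big),\qquad \log\Big|\frac{e^FQ_2}{Q_1}\Big|=\int k_z\,d\big(v_1-\lfloor v_1\rfloor-v_2+\lfloor v_2\rfloor\big).$$
Both claims follow from (6). ∎

Let $\chi=(\chi_p)$ range over the torus of the small variables. For a series $A$, let $A_\chi$ be the result of substituting $x_p=\chi_pz^{d_p}$ for small $p$. Then
$$U_\chi=e^{F_\chi}e^\xi,\qquad F_\chi(z)=\sum_{p\le e^L}\chi_pz^{d_p}/\sqrt p.$$
No polynomial supported on $[1,X]$ can concentrate where $F_\chi$ is irregular.

**Lemma 4.** *There is an integer $J=O(L)$ such that $\mathcal G=\{\chi:F_\chi\text{ is }J\text{-regular}\}$ satisfies*
$$\int_{\mathcal G}\|A_\chi\|^2d\chi\ge\tfrac12\|A\|^2$$
*for every $A$ supported on $[1,X]$.*

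*Proof.* Put $t_p=\deg x_p$. For $0\le h<L$, define
$$\Phi_\tau=\sum_{p\le e^L}\rho^{-d_p}e^{i\tau t_p}\frac{x_p}{\sqrt p},\qquad Y_h=|\Phi_{2\pi h}|^2+\int_{2\pi h}^{2\pi(h+1)}|\partial_\tau\Phi_\tau|^2d\tau.$$
These are functions on the torus, and $\rho^{-d_p}\le e$. We claim that
$$\int Y_h|B|^2\le CM\|B\|^2\qquad\text{for }B\text{ supported on }[1,X^2].\tag{7}$$
Lemma 1 handles the first term of $Y_h$.

For the second, we use the following form of Gallagher's inequality [19], valid for intervals $I$ of length $2\pi$:
$$\int_I\Big|\sum_pc_pe^{i\tau t_p}\Big|^2d\tau\lesssim\sum_j\Big(\sum_{j-1<t_p\le j}|c_p|\Big)^2.$$
It follows by majorizing $1_I$ by a multiple of a Fejér kernel whose Fourier transform is supported in $[-1,1]$.

Let $\omega_j(n)$ count the primes in $\mathcal P_j$ that divide $n$. Apply the inequality to each coefficient of $(\partial_\tau\Phi_\tau)B$, and then use Cauchy–Schwarz:
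$$\begin{aligned}\int_I\|(\partial_\tau\Phi_\tau)B\|^2d\tau&\lesssim\sum_n\sum_{j\le L}j^2\omega_j(n)\sum_{p\in\mathcal P_j,\ p\mid n}\frac{|B_{n/p}|^2}p\\&\le\sum_k|B_k|^2\sum_{j\le L}j^2s_j\big(\omega_j(k)+1\big)\\&\lesssim\sum_k|B_k|^2(\log k+L^2).\end{aligned}$$
This proves (7).

The function $Y_h|B|^2$ is an integral, against a positive measure, of squared moduli of polynomials. Their supports extend at most a factor $e^L$ beyond that of $B$. We may therefore iterate (7) $s=\lceil\log 2L\rceil$ times, obtaining
$$\int Y_h^s|A|^2\le(CM)^s\|A\|^2.$$
Under the probability density $|A|^2/\|A\|^2$, Markov's inequality gives $\mathbb P(Y_h>eCM)\le1/(2L)$. With probability at least $1/2$, all the $Y_h$ are at most $eCM$. By Cauchy–Schwarz, the small variables then lie in $\mathcal G$ for a suitable $J=O(L)$.

Finally, for $|z|=1$ the rotation $\chi\mapsto(\chi_pz^{d_p})$ only translates $v$, so it preserves $\mathcal G$. Hence $\int_{\mathcal G}\|A_\chi\|^2d\chi=\int1_{\mathcal G}|A|^2\ge\frac12\|A\|^2$. ∎

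These lemmas lead to our estimate for divisor sums. The form stated in Section 1.1 corresponds to $a_k=\lambda_k/\sqrt k$.

**Theorem 5.** *There is an absolute constant $C_0$ such that, with $K=\Lambda(m)^{C_0}$, every real sequence $a$ supported on $[1,m]$ satisfies*
$$\|aZ\|_{(X,KX]}\le K\|a\|\quad(X\ge1),\qquad \|aZ\|_{(X,KX]}\ge K^{-1}\|a\|\quad(X\ge Km).$$

*Proof.* **Step 1: a lower bound for $U$.** Let $A$ be supported on $[1,X]$, and put $H=AU$ and $\mu=(1+2/L)M$. By (4), $\deg A\le\mu$. Each monomial of $A$ has at most $M/L\le L$ large variables.

For $\chi\in\mathcal G$, take $Q_1,Q_2$ from Lemma 3 and put $G=e^{F_\chi}Q_2/Q_1$. Then
$$Q_2H_\chi=(Q_1A_\chi)Ge^\xi.$$
Apply Lemma 2 with $B=Q_1A_\chi$, $\nu=\mu+J$, $k=L$ and $\Gamma=L^C$. Using the size and degree bounds on $Q_1,Q_2$, we get
$$\|A_\chi\|\le L^{CL}\big\|\Pi_{(\mu+J,\,\mu+J+2L+1]}(Q_2H_\chi)\big\|\le L^{C'L}\big\|\Pi_{(\mu,\,\mu+J+2L+1]}H_\chi\big\|.$$
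The substitution preserves degrees, and $\int\|\Pi_IH_\chi\|^2d\chi=\|\Pi_IH\|^2$ for bounded $I$. Square and integrate over $\mathcal G$. Lemma 4 and (4) give
$$\|A\|\le L^{CL}\|AU\|_{(X,\,e^{CL}X]}.\tag{8}$$

**Step 2: passing to $Z$ when $Km\le X\le m^3$.** Write $Z=RU$, where
$$R=\exp\Big(\sum_p\sum_{i\ge2}\frac{x_p^i}{ip^{i/2}}\Big).$$
The coefficients of $R$ are nonnegative. Lemma 1 applies with $S=O(1)$ to $R$ and to $\sum R_nn^{1/8}x_n$.

Split $R=R'+R''$, where $R'$ contains the terms with $n\le K$. Comparing coefficients with those of $K^{-1/8}a^+\sum R_nn^{1/8}x_n$ gives
$$\|aR''\|_{[1,m^4]}+\|aR''U\|_{[1,m^4]}\le K^{-1/8}\Lambda\|a\|.$$
Lemma 1 also gives $\|aR\|_{[1,m^4]}\ge2\Lambda^{-1}\|a\|$. If $C_0\ge16$, the polynomial $A=aR'$ therefore has norm at least $\Lambda^{-1}\|a\|$. It is supported on $[1,X]$, so (8) yields
$$\|aZ\|_{(X,\Lambda X]}\ge\big(2\Lambda^{-C_1}-K^{-1/8}\Lambda\big)\|a\|\ge\Lambda^{-C_1}\|a\|.\tag{9}$$
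Here $C_1\ge1$ is independent of $C_0$, and we choose $C_0=8(C_1+1)$.

**Step 3: the remaining ranges.** Put $h(n)=\sqrt n\,(aZ)_n=\sum_{k\mid n}\sqrt k\,a_k$. For $X\ge m^3$, expanding the square gives
$$\frac1X\sum_{X<n\le2X}h(n)^2=\sum_{k,l}\frac{\sqrt{kl}\,a_ka_l}{\operatorname{lcm}(k,l)}+O\big(\|a\|^2/m\big).$$
Consequently,
$$\|aZ\|^2_{(X,2X]}\le2\|aZ\|^2_{(X',2X']}+O\big(\|a\|^2/m\big)\qquad(X,X'\ge m^3).\tag{10}$$
By (9) at $X=m^3$, some dyadic interval beyond $m^3$ carries norm at least $2\Lambda^{-C_1-1}\|a\|$. By (10), every such interval carries at least half as much. This completes the lower bound.

Lemma 1 and (10) show that every dyadic interval carries norm at most $\Lambda\|a\|$. Summing over $O(\log K)$ intervals proves the upper bound. ∎

### 2.3 The tail law

**Theorem 6.** *For $g\in V_m$, let $\kappa=\|a\|$ and $\tilde\kappa=\|\tilde a\|$, with $a,\tilde a$ as in Section 2.1. Put*
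$$\Psi(N)=\kappa\,(m/N)^{3/2}+\tilde\kappa\,(m/N)^{7/2}.$$
*Then*
$$\Lambda^{-C}\,\Psi(N)\le T_N(g)\le\Lambda^{C}\,\Psi(N)\qquad\text{for all }N\ge m.$$

**Corollary 7.** *There is an absolute constant $C$ such that $\mathcal B_m\le m\Lambda^C$. Moreover, every $f$ whose frequencies all exceed $m\Lambda^C$ satisfies $E_m(f)\ge(1-\Lambda^{-1})\|f\|$.*

*Proof of Theorem 6.* Let $K$ be given by Theorem 5 with $2m$ in place of $m$. For the upper bound, cover $n>N/2$ by the intervals $(K^iN/2,K^{i+1}N/2]$, $i\ge0$. By (3), the norm of $\gamma$ on the $i$-th interval is $O(K^{1-3i/2}\Psi(N))$. Now sum and use (2).

For the lower bound, we choose an interval on which one term of (3) dominates. Assume $(\kappa,\tilde\kappa)\ne(0,0)$. As $Y$ passes from $K^3N/m$ to $K^9N/m$, the ratio $\kappa/(Y^{-2}\tilde\kappa)\in[0,\infty]$ is multiplied by $K^{12}$. For at least one of these two values of $Y$, it lies outside $[K^{-5},K^5]$. Fix that value and put $I=(mY,KmY]$.

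By Theorem 5, the three terms on the right of (3) have the following norms on $I$:

- the first lies between $K^{-1}\kappa$ and $K\kappa$;
- the second lies between $K^{-3}Y^{-2}\tilde\kappa$ and $KY^{-2}\tilde\kappa$;
- the third is $O(KY^{-4}(\kappa+\tilde\kappa))=O(K^{-5}(\kappa+Y^{-2}\tilde\kappa))$.

By the choice of $Y$, their sum has norm at least $\frac14K^{-3}(\kappa+Y^{-2}\tilde\kappa)$. Therefore
$$T_N(g)\gtrsim\|\gamma\|_I\gtrsim(KY)^{-3/2}K^{-3}(\kappa+Y^{-2}\tilde\kappa)\ge K^{-36}\Psi(N).\qquad∎$$

*Proof of Corollary 7.* Theorem 6 gives $T_N(g)\le\Lambda^{2C}(m/N)^{3/2}\|g\|$ for $N\ge m$. The first claim follows from
$$\|g'\|^2=\sum_{N\ge0}(2N+1)T_N(g)^2.$$
If all frequencies of $f$ exceed $N$, then $|\langle f,g\rangle|\le\|f\|T_N(g)$. After enlarging $C$, the projection of $f$ onto $V_m$ has norm at most $\Lambda^{-1}\|f\|$. ∎

## 3 Fitting sparse signals beyond the embedding band

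We now show that the exponent $1/2$ in $\Lambda$ cannot be lowered. In this section, put $M=\log m$ and $y=M/2$. We fix $b>0$ and allow constants to depend on it.

The target will be supported on divisors of the product of the primes up to $y$. Dividing such a sequence by $Z$ makes it much smaller, provided its coefficients vary slowly with $\log n$. The next lemma supplies a slowly varying profile that is concentrated far beyond the band.

**Lemma 8.** *There is a real function $F(x)=\int_{|\tau|\le1/\log y}\hat F(\tau)e^{i\tau x}d\tau$ such that:*

1. *$\int|\hat F|\le(\log y)^{O(\ell)}$;*
2. *$F>0$ on $[\ell,3\ell]$, and $F\ge e^{-\ell/2}$ on $[2\ell,2\ell+1]$;*
3. *$|F(x)|e^{-3x/2}\le e^{-(b+4)\ell}$ for $x\in[0,\infty)\setminus[\ell,3\ell]$.*

*Proof.* Put $k_1=\lceil20(b+4)\ell\rceil$, $\eta=k_1/(2\ell)$ and $u=\eta/(1+\eta)$. Define
$$\varphi(x)=\Big(\frac{ex}{2\ell}\Big)^{k_1}e^{-\eta x}=\big(ve^{1-v}\big)^{k_1},\qquad v=\frac x{2\ell}.$$
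We have $\varphi\ge e^{-0.2k_1}$ on $[\ell,3\ell]$, and $\varphi\le e^{-0.09k_1}$ on the rest of $[0,\infty)$. On $[2\ell,2\ell+1]$, we have $\varphi=1-o(1)$.

The Laguerre polynomials $\mathcal L_j(x)=\sum_i\binom ji(-x)^i/i!$ satisfy, for $x\ge0$,
$$e^{-\eta x}=(1-u)\sum_{j\ge0}u^j\mathcal L_j(x),\qquad|\mathcal L_j(x)|\le e^{x/2};$$
see [20, (5.1.9) and (7.21.3)]. Choose $k_2=O(\ell)$ with $\eta^{k_1}u^{k_2}\le e^{-k_1}$, and set
$$P(x)=\Big(\frac{ex}{2\ell}\Big)^{k_1}(1-u)\sum_{j<k_2}u^j\mathcal L_j(x).$$
Since $(ex/2\ell)^{k_1}e^{-x}\le\eta^{k_1}$,
$$|P(x)-\varphi(x)|\le e^{-k_1}e^{3x/2}\qquad(x\ge0).\tag{11}$$

Let $k=k_1+k_2+1$ and $\delta=1/(k\log y)$, and define
$$F(x)=P(x)\Big(\frac{\sin\delta x}{\delta x}\Big)^k.$$
Property 3 follows from (11) and $|F|\le|P|$. On $[\ell,3\ell]$, (11) gives $P\ge\varphi/2$, while the second factor is at least $\exp(-9k\delta^2\ell^2)=e^{-o(\ell)}$. This proves property 2.

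Finally, write $P=\sum P_ix^i$. Since $\deg P\le k-2$,
$$\int_{\mathbb R}|F|\le\frac4\delta\sum_i|P_i|\delta^{-i}\le\frac4\delta\Big(\frac e{2\ell\delta}\Big)^{k_1}(2e\log y)^k=(\log y)^{O(\ell)}.$$
The function $F$ is entire of exponential type $k\delta=1/\log y$. The Paley–Wiener theorem gives the integral representation, and $|\hat F|\le\int|F|$ gives property 1. ∎

**Theorem 9.** *For each $b>0$ and all sufficiently large $m$, there is a nonzero cosine polynomial $f$ with nonnegative coefficients and $m^{O(1/\log\log m)}$ terms, whose frequencies all lie in $[\frac12me^{\ell},\,me^{3\ell}]$, such that*
$$E_m(f)\le e^{-b\ell}\|f\|.$$

**Corollary 10.** *The effective bandwidth satisfies*
$$\frac m6\exp\Big(\frac{\sqrt{\log m}}{(\log\log m)^2}\Big)\le\mathcal B_m\le m\exp\big(C\sqrt{\log m}\,\log\log m\big).$$

*Proof of Theorem 9.* Let $\mathcal N=\prod_{p\le y}p$. Then $\mathcal N=m^{1/2+o(1)}$, and its number of divisors is $\Delta=m^{O(1/\log\log m)}$. At least half of the divisors are at least $\sqrt{\mathcal N}$. By the pigeonhole principle, some interval $[D,eD]$ with $\sqrt{\mathcal N}\le D\le\mathcal N$ contains at least $\Delta/M$ of them. Put $m_0=De^{-2\ell}$, so that $1\le m_0\le m/4$. Define
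$$\psi=\sum_{d\mid\mathcal N}F\big(\log(d/m_0)\big)x_d,\qquad\lambda=\psi/Z.$$

**The sequence $\lambda$ is small.** For $|\tau|\le1/\log y$, let $\lambda^\tau=Z^{-1}\prod_{p\le y}(1+p^{i\tau}x_p)$. At a prime $p\le y$, the squared moduli of the coefficients of its local factor sum to
$$2\Big(1+\frac1p-\frac{\cos(\tau\log p)}{\sqrt p}\Big)\le2\exp\Big(\frac1p-\frac1{2\sqrt p}\Big).$$
Hence, for an absolute $c>0$,
$$\sum_k|\lambda_k^\tau|^2k^{-1/M}\le\zeta(1+1/M)\,\Delta\exp\sum_{p\le y}\Big(\frac1p-\frac1{2\sqrt p}\Big)\le\Delta e^{-4c\sqrt M/\log M}.$$
We have $\lambda=\int\hat F(\tau)m_0^{-i\tau}\lambda^\tau d\tau$ and $\min\{1,(m_0/k)^3\}\le ek^{-1/M}$. Also $\ell\log\log y=o(\sqrt M/\log M)$. Minkowski's inequality and property 1 therefore give
$$\varepsilon:=\Big(\sum_k\lambda_k^2\min\{1,(m_0/k)^3\}\Big)^{1/2}\le\sqrt\Delta\,e^{-c\sqrt M/\log M}.\tag{12}$$

**The network.** Start from $-\pi\sum_{k\le m_0}(m_0/k)^{3/2}\lambda_k|\sin kt|$ and remove all frequencies up to $2m_0$. The result is a function $g\in V_{\lfloor2m_0\rfloor}$. We use $\lambda Z=\psi$ and
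$$\frac4{4j^2-1}=\frac1{j^2}+\frac1{j^2(4j^2-1)}.$$
For $n>m_0$, the coefficient of $\cos2nt$ in $g$ is then
$$\Big(\frac{m_0}n\Big)^{3/2}\psi_n-\sum_{\substack{kj=n\\k>m_0}}\Big(\frac{m_0}k\Big)^{3/2}\frac{\lambda_k}{j^2}+\Big(\frac{m_0}n\Big)^{3/2}\sum_{\substack{kj=n\\k\le m_0}}\frac{\lambda_k}{\sqrt j\,(4j^2-1)}.$$
The factors depending on $j$ are summable. By the triangle inequality in $j$, each of the last two terms has $\ell_2$ norm $O(\varepsilon)$ on $n>m_0$.

**The target.** Put
$$f_0(t)=\sum_{\substack{d\mid\mathcal N\\e^\ell\le d/m_0\le e^{3\ell}}}(m_0/d)^{3/2}\psi_d\cos2dt.$$
Property 3 and (12) give $\|f_0-g\|\lesssim\sqrt\Delta\,e^{-(b+4)\ell}$. By property 2, the coefficients of $f_0$ are positive, and the divisors in $[D,eD]$ give $\|f_0\|\gtrsim\sqrt{\Delta/M}\,e^{-7\ell/2}$. Thus $\|f_0-g\|\le e^{-b\ell}\|f_0\|$ for large $m$.

Finally, let $q=\lfloor m/(2m_0)\rfloor\ge m/(4m_0)$. Then $g(qt)\in V_m$, and $f(t)=f_0(qt)$ has all the stated properties. ∎

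*Proof of Corollary 10.* The upper bound is Corollary 7. Take $f$ from Theorem 9 and $g\in V_m$ with $\|f-g\|\le\frac12\|f\|$. Then $\|g\|\le\frac32\|f\|$ and $\|g'\|\ge\frac14me^\ell\|f\|$. ∎

## 4 Optimal approximation of periodic mixtures

We can now state our main theorem. It determines how far the approximation by Fourier truncation in [1] can be improved.

**Theorem 11.** *Let $r>0$.*

*(a) Suppose $r\notin\{3/2,7/2\}$. For every $f\in L^2$ with $T_N(f)=N^{-r}\Lambda(N)^{O(1)}$, there is a constant $C_f$ such that, for all large $m$,*
$$E_m(f)\ge m^{-r}\exp\big(-C_f\sqrt{\log m}\,\log\log m\big).$$

*(b) There is an even $f$ with $N^{-r}\lesssim T_N(f)\lesssim N^{-r}\log N$ such that, for all large $m$,*
$$E_m(f)\le m^{-r}\exp\Big(-\frac r2\cdot\frac{\sqrt{\log m}}{(\log\log m)^2}\Big).$$
*If $r>5/2$, then $f=g_1(\cos\pi\theta)$ for a Lipschitz link $g_1$.*

*(c) For $r\in\{3/2,7/2\}$, there is an $f\in V_2$ with $T_N(f)\asymp N^{-r}$.*

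*Proof.* (a) Put $D=\Lambda(m)^A$, where the constant $A$ is chosen below. Suppose that some $g\in V_m$ satisfies $\|f-g\|\le\frac12T_{D^2m}(f)$. Then $T_N(g)\asymp T_N(f)$ for $m\le N\le D^2m$.

The two terms of $\Psi$ in Theorem 6 cross at most once. So one of them is the larger throughout $[m,Dm]$ or throughout $[Dm,D^2m]$. For some $N\in\{m,Dm\}$ and $s\in\{3/2,7/2\}$, we obtain
$$D^s\Lambda^{O(1)}=\frac{T_N(g)}{T_{DN}(g)}\asymp\frac{T_N(f)}{T_{DN}(f)}=D^r\Lambda^{O(1)}.$$
Since $D^2m\le m^2$ for large $m$, the implied constants do not depend on $A$. As $r\ne s$, this is a contradiction once $A$ is large enough. Hence
$$E_m(f)>\tfrac12T_{D^2m}(f)\ge m^{-r}\Lambda^{-C_f}.$$

(b) For each large $j$, apply Theorem 9 with $b=3r$ and embedding size $m'=\lfloor2^je^{-3\ell(2^j)}\rfloor$. Write $\ell_j=\ell(m')$. For the resulting polynomial, $N^rT_{N-1}$ attains its maximum over positive integers at one of its frequencies $N'\le2^j$. Dilate the polynomial by $q=\lfloor2^j/N'\rfloor$, rescale it, and put $m_j=qm'$.

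This gives a cosine polynomial $f_j$ with nonnegative coefficients and the following properties:

- $T_{N-1}(f_j)\le N^{-r}$ for all integers $N\ge1$, with equality for some $N\in(2^{j-1},2^j]$.
- Its frequencies lie in $[\frac12m_je^{\ell_j},m_je^{3\ell_j}]$, and they all have size $2^{j(1+o(1))}$.
- $\|f_j\|\le(\frac12m_je^{\ell_j})^{-r}$ and $E_{m_j}(f_j)\le e^{-3r\ell_j}\|f_j\|$.

Let $f=\sum_jf_j$. Nonnegativity of the coefficients gives $T_N(f)\gtrsim N^{-r}$. The terms with $2^j<\sqrt N$ do not contribute to $T_N(f)$, and those with $2^j>N^2$ have total norm at most $N^{-2r+o(1)}$. Each of the remaining $O(\log N)$ terms contributes at most $N^{-r}$. Thus $T_N(f)\lesssim N^{-r}\log N$.

To bound $E_m(f)$, it likewise suffices to consider $\sqrt m\le2^j\le m^2$. In this range $\ell_j\ge\frac23\ell(m)$. There are three cases:

- If $m\ge m_je^{3\ell_j}$, then $f_j\in V_m$.
- If $m<m_j$, then $E_m(f_j)\le\|f_j\|\le2^rm^{-r}e^{-r\ell_j}$.
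- Otherwise, $E_m(f_j)\le e^{-3r\ell_j}(\frac12me^{-2\ell_j})^{-r}=2^rm^{-r}e^{-r\ell_j}$.

Since $V_m$ is a linear space, we may add these $O(\log m)$ bounds. This proves the stated estimate.

If $r>5/2$, the cosine coefficients of $f$ satisfy $\sum n^2|\hat f_n|<\infty$, by Cauchy–Schwarz on dyadic blocks. The $n$-th Chebyshev polynomial is $n^2$-Lipschitz on $[-1,1]$. The Chebyshev series with coefficients $\hat f_n$ is therefore a Lipschitz link.

(c) For $r=3/2$, take $|\sin t|$. For $r=7/2$, take
$$|\sin t|+|\cos t|-\tfrac12|\sin2t|=\frac3\pi+\frac6\pi\sum_{j\ge1}\frac{\cos4jt}{(4j^2-1)(16j^2-1)}.\qquad∎$$

**Remark.** Part (a) applies, for example, to $|\cos\pi k\theta|^s$ for every integer $k\ge1$ and every non-integer $s>0$, with $r=s+1/2$. These targets have the same frequencies and the same singular points as the network function $|\cos\pi k\theta|$. Even so, the network cannot improve on the exponent of truncation.

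### 4.1 Consequences for the generalization error

As in [1], let $\theta$ be uniform on $[-1,1]$, and let the label be $f(\theta)+\epsilon$, where $\epsilon$ is independent, centered and bounded. The population risk is
$$R(w,c)=\tfrac12\|\hat f-f\|^2+\tfrac12\mathbb E\epsilon^2.$$
Theorem 11(a) and the bound $E_m\le T_m$ give the following.

**Corollary 12.** *For every target satisfying the hypotheses of Theorem 11(a),*
$$\inf_{w,c}R(w,c)-\tfrac12\mathbb E\epsilon^2=m^{-2r+o(1)}.$$
*In particular, no initialization, regularizer, training algorithm or sample size improves the exponent $2r$ for that target.*

## 5 Discussions and Conclusions

The harmonics of a diagonal ReLU layer widen the band of a Fourier embedding by the factor $\exp((\log m)^{1/2+o(1)})$. Outside two exceptional exponents, the same factor is the largest possible improvement over Fourier truncation for a target with a power-law tail. The rectified sinusoid in the experiments of [1] has the exceptional exponent $3/2$.

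Our upper and lower bounds differ by a power of $\log\log m$ inside the exponential, and we have not determined that power. The results are asymptotic, and the construction does not suggest a visible gain at practical widths. It also uses unrestricted weights, and we do not claim that stochastic gradient descent finds them. Finally, the lower bounds concern the two-layer network analyzed in [1]. Additional dense layers create sums and differences of frequencies and are not covered.
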